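# Optimality of the Gittins index rule with two plays and arbitrarily many identical projects is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted multi-armed bandit problem with two servers and finite-state Markov projects with rational data. Pandelis and Teneketzis (1999) gave a condition on the reward processes that is sufficient for the optimality of the Gittins index rule with several servers, and asked for one that is also necessary. We prove that no such condition can be both checkable by an algorithm and independent of the number of projects. Specifically, for every rational discount factor it is undecidable whether the rule is optimal for every number of independent copies of a given project, all started in a given state. This holds even if the number of states is bounded and all indices are distinct. When new projects arrive in i.i.d. batches, we construct a single instance that has no computable optimal policy. Both results concern exact optimality. They extend to $m>2$ servers if $m-2$ projects with a constant reward are added. Finally, we apply them to a two-server multiclass queue with feedback.

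**Key words:** Multi-armed bandits, Gittins index, multiple plays, undecidability

## 1 Introduction

The multi-armed bandit is one of the few models of dynamic resource allocation that can be solved exactly at any size. Several independent projects compete for a server. A project operated in state $s$ pays $r(s)$ and makes a Markov transition, while the others keep their states. Rewards are discounted by a factor $\beta\in(0,1)$. Gittins and Jones (1974) proved that it is optimal to operate a project whose state maximizes

$$\nu(s)=\sup_{\tau>0}\frac{E\{\sum_{t<\tau}\beta^t r(X_t)\mid X_0=s\}}{E\{\sum_{t<\tau}\beta^t\mid X_0=s\}},\tag{1}$$

where $X_t$ is the state of the project after $t$ operations and $\tau$ is a stopping time. A fixed priority order on the states remains optimal when projects arrive over time (Whittle (1981), Weiss (1988)), and in the related queueing model of Klimov (1974).

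With $m>1$ servers, the *Gittins index rule* operates the $m$ projects of highest index, and it need not be optimal. Bergemann and Välimäki (2001) proved it optimal when there is an infinite supply of identical projects. Suboptimality bounds for index-based policies were obtained by Glazebrook and Wilkinson (2000) and, for queues, by Glazebrook and Niño-Mora (2001). Pandelis and Teneketzis (1999) gave a sufficient condition for optimality with finitely many projects. It requires unequal values of the running minima of the projects' indices to be separated by a factor $1-\beta$. They left open the problem of finding a condition that is necessary and sufficient.

For one fixed finite instance, the dynamic programming equation is trivially such a condition. The value of a condition like theirs is that it is checked on the projects themselves and holds however many copies of them are present. In this paper we show that no checkable condition with this property is necessary and sufficient. For finite-state projects with rational data, two servers, and any rational $\beta$, we prove the following.

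(i) The set of $n$ for which the Gittins index rule is optimal for $n$ copies of one project can encode the signs of an arbitrary integer polynomial (Theorem 1).

(ii) It is undecidable whether the rule, or indeed any fixed priority rule, is optimal for all $n$ (Theorem 2).

(iii) With i.i.d. batch arrivals, there is one instance for which no algorithm finds an optimal action in every state (Theorem 3).

The closest negative results known to us concern richer models. Papadimitriou and Tsitsiklis (1999) proved that restless bandits are PSPACE-hard and that the control of closed queueing networks is complete for exponential time. Gamarnik (2002) and Gamarnik and Katz (2009) proved that the stability of certain priority policies is undecidable. Madani et al. (2003) proved undecidability results for partially observed decision processes. Our projects, by contrast, are independent, fully observed, and frozen when idle.

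We borrow several devices. Lemma 1 is a variant of the interchange argument of Pandelis and Teneketzis (1999). The embedding of a signed matrix in a stochastic one goes back to Turakainen (1969). Hilbert's tenth problem was applied to probabilistic automata by Bell et al. (2013). Nachbar and Zame (1996) obtained non-computable best responses in repeated games from recursively inseparable sets.

The rest of the paper has four parts. Section 2 treats identical projects without arrivals, and Section 3 treats arrivals. Section 4 applies the results to a multiclass queue. Section 5 lists what remains open.

## 2 The multi-armed bandit problem with multiple plays and identical projects

### 2.1 Problem formulation

Fix a rational $\beta\in(0,1)$. A *project* consists of a finite state set $S$, a rational stochastic matrix $P$, and rational rewards $r\ge0$.

**Problem P1.** There are $m$ processors and $n>m$ independent copies of a project, all initially in a given state $o$. In each period at most $m$ distinct projects are operated. The objective is to maximize the expected total $\beta$-discounted reward.

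We allow processors to idle for convenience. By Lemma 1 below, requiring exactly $m$ plays would not affect our instances of P1.

A *priority rule* operates the $m$ projects whose states come first in a fixed linear order on $S$. If $\nu$ takes distinct values on $S$, the Gittins index rule is the priority rule defined by $\nu$, so no tie-breaking is involved.

An action is *optimal* in a state if it attains the maximum in the dynamic programming equation. We use two standard facts, valid for countable state spaces, finite action sets and bounded rewards (Puterman (1994)). A deterministic stationary optimal policy exists. A policy is optimal from a given state if and only if it takes optimal actions in all states that it reaches with positive probability.

We also use the Davis–Putnam–Robinson–Matiyasevich theorem (see Matiyasevich (1993)): for every recursively enumerable set $\mathcal E\subset\mathbb N=\{0,1,\dots\}$ there is an integer polynomial $\Psi$ such that $u\in\mathcal E$ if and only if $\Psi(u,\cdot)$ has a zero in nonnegative integers.

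### 2.2 Preliminaries

We proceed in three steps. First, we use separated rewards to force all decisions but one. Second, we analyze the remaining decision in an auxiliary problem, called P2. Third, we make the value of that decision proportional to a prescribed polynomial.

Let $\eta=(1-\beta)^2/4$. Consider a project with an absorbing state $\dagger$ such that $r(\dagger)=0$ and $r>0$ elsewhere. We call the project *graded* if $S$ is partitioned into linearly ordered *grades*, with $\{\dagger\}$ lowest, such that:

(G1) $r(s')\le\eta\, r(s)$ whenever $s'$ has a lower grade than $s$.

(G2) $\sum_{s'}P(s,s')r(s')\le2\eta\, r(s)$ for every non-absorbing $s$.

Let $H(s)$ be the expected discounted reward from operating one project forever, starting in $s$. Since $Pr\le r$, we have $r\le\nu\le H\le r/(1-\beta)$. If $s'$ has a lower grade than $s$, then

$$\nu(s')\le H(s')\le\tfrac14(1-\beta)r(s)\le\tfrac14(1-\beta)\nu(s).\tag{2}$$

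If $s$ is also non-absorbing, (G2) gives $H(s)\le(1+\frac12(1-\beta))r(s)$, so

$$\beta H(s)+H(s')<r(s).\tag{3}$$

An action is *graded* if no project outside $\dagger$ waits while a processor idles or operates a project of lower grade. A policy is graded if all its actions are. By (2), the Gittins index rule is graded.

**Lemma 1.** *For graded projects, with or without exogenous arrivals, every optimal action is graded.*

*Proof.* Suppose that an optimal policy $\pi$ begins by leaving project $i$ waiting in state $s\neq\dagger$ while it operates project $j$ in a state $s'$ of lower grade. An idle processor is treated as the case $s'=\dagger$.

Let $\pi'$ operate $i$ instead of $j$ at time 0 and never operate either again. It treats all other projects as $\pi$ would, using simulated copies of $i$ and $j$. From these two projects $\pi'$ earns $r(s)$, whereas $\pi$ earns at most $\beta H(s)+H(s')$. If $s$ is non-absorbing, this contradicts (3).

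If $s$ is absorbing, let $\pi'$ also operate $i$ whenever $\pi$ does. It then gains at least $r(s)-H(s')$, which is positive by (2). ∎

**Problem P2.** There are two processors, two *timers* $a$ and $b$, and a *pool* of work.

- Each timer needs two preliminary operations, followed by regular operations. Each regular operation is the last with probability $1-q$, independently of the past.
- On finishing, timer $a$ adds one unit to the pool with probability $1/2$.
- Timer $b$ has a state in a finite set $\Sigma$. At its first regular operation the state has law $\mu$, and between regular operations it moves according to a stochastic matrix $Q$. If $b$ finishes in state $s$, it adds one unit to the pool with probability $v(s)$.
- At the start of periods $1,2,\dots$, i.i.d. amounts $\xi_1,\xi_2,\dots$ with generating function $A(z)=Ez^{\xi_1}$ are added to the pool.

In period 0 the pool holds $W\ge1$ units. One processor is otherwise engaged, and the other must start one of the timers. From period 1 on, every unfinished timer is operated. Each remaining processor removes one unit from the pool, or idles if none is left.

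Let $F(W)$ be the expected discounted number of idle processor-periods if $a$ is started first, minus the same quantity if $b$ is started first. Given an integer $L\geq1$, put

$$d=L+2,\qquad z_0=\tfrac12\beta\eta^{2d},\qquad\theta=\frac{z_0}{2d},\qquad q=\frac{z_0}{\beta A(z_0)}.\tag{4}$$

**Lemma 2.** *There is $\delta>0$, depending only on $\beta$ and $L$, with the following property. Let $A$ be a rational function with rational coefficients. Suppose that either $A\equiv1$, or $A(0)>1-\delta$ and the equation $z^2=\beta A(z)$ has rational roots $z_1\in(0,1)$ and $z_2\in(-1,0)$. Then $q\le\eta^{2d}$, and for every rational polynomial $g$ of degree at most $L$ one can compute rational $\mu,Q,v$, with $|\Sigma|=2d$, such that for some $\rho>0$*

$$F(W)=\rho\,(-\theta)^W g(W)\qquad\text{for all }W\ge1.\tag{5}$$

*Proof.* For $A\equiv1$ put $z_1=\sqrt\beta$ and $z_2=-\sqrt\beta$. As $A(0)\to1$, the numbers $q,z_1,z_2$ and the matrices $A(Z),Y,B$ below converge to their values for $A\equiv1$. In particular, $q\le\eta^{2d}$ for small $\delta$.

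*Step 1: the timer.* Let $\Lambda$ be the square matrix of order $L+1$ with ones on the diagonal and superdiagonal, and zeros elsewhere. Let $Z$ be the $d\times d$ block-diagonal matrix with blocks $-\theta\Lambda$ and $0$, and put

$$Y=\beta^{-1}ZA(Z)^{-1}.$$

The matrix $Y$ is upper triangular. For $A\equiv1$ its entries are at most $q/(2d)$ in modulus, so for small $\delta$ they are at most $q/d$.

Let $\alpha=(1,0,\dots,0,1)$. Let $\omega$ be a column vector, to be chosen, whose entries are at most $(1-q)/2$ in modulus. On $\Sigma=\{1,\dots,d\}\times\{-1,1\}$ define

$$\mu(l,\sigma)=\frac{1+\sigma\alpha_l}{2d},\qquad Q((l,\sigma),(l',\sigma'))=\frac1{2d}+\frac{\sigma\sigma'Y_{ll'}}{2q},\qquad v(l,\sigma)=\frac12+\frac{\sigma\omega_l}{1-q}.$$

These are valid probabilities. For $f\in\mathbb R^d$ write $\hat f(l,\sigma)=\sigma f_l$. Then

$$qQ\hat f=\widehat{Yf},\qquad\mu\hat f=\alpha f/d.\tag{6}$$

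*Step 2: at most one timer.* Write $\mathcal Af(w)=Ef(w+\xi_1)$ and $\Delta f(w)=f(w+1)-f(w)$. Regard timer $a$ as a chain with a single state $a$ and $v(a)=1/2$.

Consider the start of a period, after arrivals, with $w$ units in the pool. Let $U(w)$ be the expected discounted idle time if both timers have finished. Let $U_s(w)$ be the same quantity if only one timer remains and is about to receive a regular operation in state $s$. Then

$$U(w)=(2-w)^++\beta\mathcal AU((w-2)^+),\qquad U_s(w)=(1-w)^++\beta\mathcal AR_s((w-1)^+),\tag{7}$$

where

$$R_s=q\sum_{s'}Q(s,s')U_{s'}+(1-q)\,[U+v(s)\Delta U]$$

is the value just after a regular operation in state $s$. By contraction, these equations have unique bounded solutions.

Since $\beta A(z_i)=z_i^2$, we have $U(w)=C_1z_1^w+C_2z_2^w$, where

$$\sum_iC_i(1-z_i^2)=2,\qquad\sum_iC_i(z_i-z_i^2)=1.$$

This linear system has determinant $(1-z_1)(1-z_2)(z_2-z_1)\neq0$.

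By (6), for $s\in\Sigma$ we have $U_s(w)=U_a(w)+\widehat{J(w)}(s)$, where $J$ is the bounded solution of

$$J(w)=\beta\mathcal A[YJ+\omega\Delta U]((w-1)^+).\tag{8}$$

Put $B=\sum_iC_i(1-z_i)^2z_i(I-z_iY)^{-1}$. Then

$$J(w)=\sum_iC_i(z_i-1)z_i^{w+1}(I-z_iY)^{-1}\omega+Z^w(I-Z)^{-1}B\omega.\tag{9}$$

Indeed, (9) satisfies (8) for $w\ge1$ because $\beta A(z_i)=z_i^2$ and $\beta YA(Z)=Z$. At $w=0$, equation (8) says that $J(0)=J(1)$, and this follows from the definition of $B$.

For $A\equiv1$ one finds $C_i(1-z_i)^2z_i=(1-\beta)/2$ for both $i$, so $B=(1-\beta)(I-\beta Y^2)^{-1}$. Hence $B$ is rational and invertible in both cases of the lemma, provided $\delta$ is small.

Define $K_s(w)=U_s(w)-R_s(w+1)$. Equations (7) give $K_a(w)=\beta q\,\mathcal AK_a(w-1)$ for $w\ge1$. Given $K_a(0)$, this recursion has a unique bounded solution. Since $z_0=\beta qA(z_0)$,

$$K_a(w)=z_0^wK_a(0).\tag{10}$$

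For $s\in\Sigma$ we have $K_s(w)=K_a(w)+\widehat{G(w)}(s)$, with $G(w)=J(w)-YJ(w+1)-\omega\Delta U(w+1)$. When (9) is substituted, the terms in $z_i^w$ cancel, leaving

$$G(w)=Z^w(I-YZ)(I-Z)^{-1}B\omega.\tag{11}$$

*Step 3: the first decision.* Let $t_a,t_b\geq1$ be the numbers of regular operations that the timers need, and $\chi_a,\chi_b\in\{0,1\}$ the amounts they add to the pool. Use the same random variables under both decisions. Put $t=\min(t_a,t_b)$ and $\Xi_t=\xi_1+\dots+\xi_{t+3}$. Since $W\ge1$, no processor idles before period $t+3$.

If $t_a=t_b$, both decisions lead to the same state in period $t+3$.

Suppose $t=t_a<t_b$. Let $s_t$ be the state of $b$ at its $(t+1)$th regular operation; it has law $\mu Q^t$. If $a$ is started first, a processor serves the pool in period $t+2$, and the value in period $t+3$ is $U_{s_t}(W-1+\chi_a+\Xi_t)$. If $b$ is started first, that operation goes to $b$ instead, and the value is $R_{s_t}(W+\chi_a+\Xi_t)$.

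The case $t_b<t_a$ is symmetric. Therefore

$$F(W)=\sum_{t\ge1}(1-q)q^{2t-1}\beta^{t+3}E\{K_{s_t}(W-1+\chi_a+\Xi_t)-K_a(W-1+\chi_b+\Xi_t)\},$$

where, in the $t$th term,

$$P(\chi_b=1)=\mu Q^{t-1}v=\frac12+\frac{\alpha(Y/q)^{t-1}\omega}{d(1-q)}.$$

Insert (6), (10) and (11). Summing the geometric series, with $\beta YA(Z)=Z$ and $\beta qA(z_0)=z_0$, gives

$$F(W)=\alpha Z^WT\omega+C_0\,z_0^W\,\alpha(I-z_0Y)^{-1}\omega,\tag{12}$$

where $C_0$ does not depend on $W$, and

$$T=\frac{(1-q)\beta^3}{2d}(I-qZ)^{-1}A(Z)^3(I+Z)(I-YZ)(I-Z)^{-1}B.$$

The matrix $T$ is rational and invertible, and it has the same block structure as $Z$.

*Step 4: the choice of $\omega$.* For $W\ge1$,

$$\alpha Z^W=(-\theta)^W\left(\tbinom W0,\dots,\tbinom WL,0\right).$$

Write $g(W)=\sum_{l=0}^Lg_l\binom Wl$. Choose the first $L+1$ entries of $\omega$ so that the first $L+1$ entries of $T\omega$ are $g_0,\dots,g_L$. The last entry of $\omega$ has coefficient 1 in $\alpha(I-z_0Y)^{-1}\omega$; choose it so that this expression vanishes. Finally, multiply $\omega$ by a rational $\rho>0$ small enough to meet the bound of Step 1. Then (12) becomes (5). ∎

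The next lemma turns the oscillating function (5) into an arbitrary polynomial in several variables. We write $|\mathbf n|=n_1+\dots+n_k$.

**Lemma 3.** *Let $\Phi(n_1,\dots,n_k)$ be a rational polynomial of degree at most $D$, where $D\geq1$. Let $L=(D+1)^{k+1}$, and let $\theta>0$ be rational. One can compute a rational polynomial $g$ of degree at most $L$, a rational $\kappa>0$, and rational distributions $p_1,\dots,p_k$, each with support $\{L+3,\dots,2L+4\}$, with the following property. If $W$ is a sum of independent variables, $n_i$ of which have law $p_i$, then*

$$E\{(-\theta)^Wg(W)\}=\kappa^{|\mathbf n|}\,\Phi(\mathbf n).\tag{13}$$

*Proof.* Let $\lambda_i=(D+1)^k+(D+1)^{i-1}$, and let $\mathbf j\in\mathbb N^k$. If $|\mathbf j|\le D$, then $\lambda\cdot\mathbf j<L$, and its digits in base $D+1$ are $|\mathbf j|,j_k,\dots,j_1$. If $|\mathbf j|>D$, then $\lambda\cdot\mathbf j\ge L$. Hence, for $|\mathbf j|\le D$, the coefficient of $\zeta^{\lambda\cdot\mathbf j}$ in $\prod_i(1+\zeta^{\lambda_i})^{n_i}$ is $\prod_i\binom{n_i}{j_i}$. Write

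$$\Phi(\mathbf n)=\sum_{|\mathbf j|\le D}\Phi_{\mathbf j}\prod_i\binom{n_i}{j_i},\qquad\text{and put}\qquad g(W)=\sum_{|\mathbf j|\le D}\Phi_{\mathbf j}\binom W{\lambda\cdot\mathbf j}.$$

Any $L+1$ consecutive powers of $1+\zeta$ form a basis of $\mathbb Q[\zeta]$ modulo $\zeta^{L+1}$. So there are rationals $a_{it}$ with

$$\sum_{t=L+3}^{2L+4}a_{it}(-1-\zeta)^t\equiv1+\zeta^{\lambda_i}\pmod{\zeta^{L+1}}.$$

Adding a multiple of $\binom{L+1}{t-L-3}$ to $a_{it}$, for all $t$, changes the left side by a multiple of $(-1-\zeta)^{L+3}(-\zeta)^{L+1}$, and so preserves the congruence. In this way we can make every $a_{it}$ positive and give the sums $\sum_ta_{it}\theta^{-t}$ a common value $1/\kappa$.

Put $p_i(t)=\kappa a_{it}\theta^{-t}$. Then

$$E\{(-\theta)^W(1+\zeta)^W\}\equiv\kappa^{|\mathbf n|}\prod_i(1+\zeta^{\lambda_i})^{n_i}\pmod{\zeta^{L+1}}.$$

Comparing the coefficients of $\zeta^{\lambda\cdot\mathbf j}$ gives (13). ∎

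We now place problem P2 inside a bandit. In both of our constructions the lowest grades are, in decreasing order,

$$\{a,b\},\quad b',\quad a',\quad\text{the states of }\Sigma,\quad a'',\quad\text{the background states},\quad e,\quad\dagger.\tag{14}$$

Every state here, except $a$ and $b$, forms a grade by itself. The transitions are as follows.

- We have $a\to a'\to a''$. State $a''$ repeats with probability $q$, and otherwise moves to $e$ or $\dagger$ with equal probabilities.
- We have $b\to b'$, and $b'$ moves into $\Sigma$ according to $\mu$. A state $s\in\Sigma$ moves according to $Q$ with probability $q$. Otherwise it moves to $e$ with probability $v(s)$, and to $\dagger$ with probability $1-v(s)$.
- Background states move only to lower background states or to $\dagger$, and $e\to\dagger$.

States above $\{a,b\}$ will move only to lower grades.

Rewards are assigned from the bottom up. We set $r(e)=1$, and the smallest reward in each higher grade is $1/\eta$ times the largest reward in the grade below. In the grade $\{a,b\}$ the smaller reward is $r(b)$, and $r(a)$ is defined by

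$$r(a)+\beta r(a')+\beta^2H_a=r(b)+\beta r(b')+\beta^2H_b.\tag{15}$$

Here $H_a$ is the expected discounted reward collected in $a''$ under uninterrupted operation starting from $a''$. Likewise, $H_b$ is the reward collected in $\Sigma$ starting from $\mu$. Both are rational. The two durations have the same law, and every reward in $\Sigma$ exceeds $r(a'')$, so $H_b>H_a$. Thus

$$r(a)-r(b)>\beta\,(r(b')-r(a'))>0.\tag{16}$$

Condition (G1) holds by construction. Condition (G2) holds because $q\le\eta^{2d}$ and the rewards in $\Sigma$ differ by a factor of at most $\eta^{1-2d}$. All rewards that follow $a$ or $b$ are smaller than $r(b)$, so $\nu(a)=r(a)>r(b)=\nu(b)$. By (2), all indices in (14) are distinct.

**Lemma 4.** *Let $m=2$. Suppose that at time 0 there is one project in $a$, one in $b$, and one of higher grade that enters a background state after one operation. Suppose that all other projects, present or arriving, are in background states. Let $W\ge1$ be the total number of operations in background states needed by the projects present at time 0. Let the numbers of operations needed by the arrivals of successive periods be i.i.d. with generating function $A$. Assume that under graded policies:*

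*(B) From time 1 on, whenever exactly one project is in a background state, it needs only one more operation.*

*Then, among graded policies, operating $b$ rather than $a$ at time 0 increases the expected reward by $EF(W)$.*

*Proof.* After time 0 a graded policy has no choices left. Once started, the two projects in $a$ and $b$ are operated without interruption until they reach $e$ or $\dagger$. They therefore behave as the timers of P2. Take the pool to be the number of operations still needed by the projects in background states and in $e$. By (B), a processor not used by a timer idles only if the pool is exhausted. Hence starting $b$ reduces the expected discounted idle time by $EF(W)$.

We now compare the operations outside $e$ under the two decisions.

- By (15), the two timers have equal expected rewards when started at the same time. Their durations also have the same law. So the decision affects neither their total expected reward nor their expected discounted number of operations.
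- The timers release their processors at times $\{t_a+2,t_b+3\}$ under one decision, and $\{t_a+3,t_b+2\}$ under the other. These unordered pairs have the same law and are independent of the background projects. Projects in $e$ never delay background projects. So the background operations have the same law under both decisions.

It follows that the whole change in idle time is a change in operations in state $e$. Each of these pays $r(e)=1$. ∎

### 2.3 Optimality of the Gittins index rule

**Theorem 1.** *Given a rational $\beta\in(0,1)$ and an integer polynomial $\Phi(n_1,\dots,n_k)$, one can compute a project with distinct Gittins indices that has the following properties for problem P1 with $m=2$.*

*(i) The Gittins index rule fails to be optimal for $n\ge3$ copies if and only if $n$ is odd, $n\ge5$, and $\Phi(\mathbf n)>0$ for some $\mathbf n\in\mathbb N^k$ with $|\mathbf n|=n-2$.*

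*(ii) If some priority rule is optimal for all $n\ge3$, then so is the Gittins index rule.*

*The number of states depends only on $k$ and on a bound for the degree of $\Phi$.*

*Proof.* Take $L$, $g$ and $p_1,\dots,p_k$ from Lemma 3, with $\theta$ as in (4). Take the timer from Lemma 2 with $A\equiv1$.

The background states in (14) are, in decreasing order, $x_1,\dots,x_k,y_{2L+3},\dots,y_1$. State $x_i$ moves to $y_{t-1}$ with probability $p_i(t)$, and $y_j\to y_{j-1}$, where $y_0=\dagger$. Above $\{a,b\}$ we add the one-state grades

$$o,\quad o',\quad h_{1,3},\dots,h_{k,3},\quad h_{1,2},\dots,h_{k,2},\quad h_{1,1},\dots,h_{k,1},$$

in decreasing order. We have $o\to o'$, and $o'$ moves uniformly to one of $a,b,h_{1,3},\dots,h_{k,3}$. Finally, $h_{i,3}\to h_{i,2}\to h_{i,1}\to x_i$.

By Lemma 1 it suffices to compare deterministic graded policies. Their only freedom is the choice between $a$ and $b$, and the Gittins index rule always prefers $a$.

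In the first $n$ periods, every graded policy operates each project exactly twice. There are then $n_a$ projects in $a$, $n_b$ in $b$, and $n_i$ in $h_{i,3}$. Every such configuration with total $n$ has positive probability. So the rule is optimal if and only if it is optimal from each configuration.

Restart the clock at this point and put $N=|\mathbf n|$. We may assume $n_a,n_b\ge1$, since otherwise there is no choice to make. Call the operations in the states $h_{i,j}$, $a$ and $b$ *early*. There are $M=3N+n_a+n_b$ of them, and their outcomes are deterministic.

*Case 1: $N=n_a=n_b=1$.* One processor is occupied for three periods. The other operates $a$ and $b$ in periods 0 and 1. Both orders lead to the same state, so operating $a$ first is strictly better.

In all remaining cases the early operations fill the first $M$ slots, two per period. This is clear for $N=0$, and for $N=1$ with $n_a+n_b\ge3$. For $N\ge2$, the numbers of $h$-operations remaining for different projects never differ by more than one. Hence two are performed in each period until at most one is left.

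A graded policy is therefore an ordering of the $a$'s and $b$'s in the last $n_a+n_b$ of these slots.

*Case 2: $M$ is even.* The state at time $M/2$ does not depend on the ordering. Putting all the $a$'s first is optimal.

Now let $M=2t+1$. The state at time $t$ depends only on which letter comes last. The best ordering that ends in $b$ is the Gittins index rule, which we denote by $\pi^*$. The best ordering that ends in $a$, denoted by $\pi$, is obtained from $\pi^*$ by interchanging the last $a$ and the last $b$. On the early operations, $\pi$ loses at least

$$(r(a)-r(b))(\beta^{t-1}-\beta^t).\tag{17}$$

*Case 3: $M$ is odd and $n_b\ge2$.* In period $t$ both policies use the second processor on a project in $b'$. Their states at time $t+1$ have the same law, so $\pi^*$ is better.

*Case 4: $M$ is odd, $n_b=1$ and $n_a\ge2$.* In periods $t$ and $t+1$, policy $\pi^*$ operates $(b,a')$ and then $(b',a')$. Policy $\pi$ operates $(a,b')$ and then $(a',a')$. Their states at time $t+2$ have the same law. Thus $\pi$ recovers $(r(b')-r(a'))(\beta^t-\beta^{t+1})$, which by (16) is less than (17). Again $\pi^*$ is better.

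*Case 5: $M$ is odd, $n_a=n_b=1$ and $N\neq1$.* Here $N=n-2$ is odd and at least 3. In period $t-1$ one project is in some state $h_{i,1}$, and $N-1$ projects are in $x$-states. The policy must choose between $a$ and $b$. This is the situation of Lemma 4, and we verify (B).

All $N$ background projects remain unfinished up to the end of the period in which the last $x$-state is operated. By then each has been operated once or twice in background states, and so needs between $L+1$ and $2L+3$ further operations. Let $J_{\max}$ be the largest of these needs and $J_{\rm sum}$ their sum. Since $N\ge3$,

$$2J_{\max}\le J_{\rm sum}+1.\tag{18}$$

From then on, the projects with the largest needs are served first, and this preserves (18). Indeed, if $J_{\max}$ falls by one, then $J_{\rm sum}$ falls by at most two. Suppose instead that $J_{\max}\ge1$ is unchanged while $c\in\{1,2\}$ projects are served. Then at least $c+1$ projects had need $J_{\max}$, so the new sum is at least $(c+1)J_{\max}-c\ge2J_{\max}-1$. When only one project is left, (18) gives $J_{\max}\le1$, which is (B).

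By Lemmas 2–4, the reward of $\pi$ exceeds that of $\pi^*$ by

$$\beta^{t-1}\rho\,\kappa^N\,\Phi(\mathbf n).$$

This proves (i).

For (ii), a priority rule that is optimal for all $n\geq3$ takes graded actions in all states that it reaches. Case 1 occurs for $n=3$, so the rule ranks $a$ above $b$. It therefore acts as the Gittins index rule does. ∎

The main result of Section 2 follows.

**Theorem 2.** *Fix a rational $\beta\in(0,1)$. Given a project with distinct Gittins indices and an initial state, it is undecidable whether the Gittins index rule with $m=2$ is optimal for problem P1 for every $n\ge3$. The set of inputs for which it is optimal is $\Pi^0_1$-complete, and hence not recursively enumerable. The same holds in each of the following variants:*

*(i) The number of states is at most a suitable absolute constant.*

*(ii) One asks whether some priority rule is optimal for every $n\ge3$.*

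*(iii) There are $m>2$ processors, and the $n$ copies are joined by $m-2$ projects that pay a given constant reward.*

*Proof.* For each $n$, the optimality of a priority rule is a decidable property of a finite Markov decision process with rational data. The indices are computable, and there are finitely many priority rules. So all the sets in question belong to $\Pi^0_1$.

Let $\Psi(u,n_1,\dots,n_{k-1})$ represent the halting set. Given $u$, apply Theorem 1 to

$$\Phi(\mathbf n)=1-\Psi(u,n_1,\dots,n_{k-1})^2.$$

Then $\Phi(\mathbf n)>0$ exactly at the zeros of $\Psi(u,\cdot)$, and the variable $n_k$ is free. If $u$ is not in the halting set, the rule is optimal for all $n$. Otherwise it fails for all large odd $n$.

Neither $k$ nor the degree bound depends on $u$, which gives (i). Variant (ii) follows from Theorem 1(ii). For (iii), put the added projects in an absorbing state of a new top grade. By Lemma 1 they are always operated, and two processors remain. ∎

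### 2.4 Discussion

The mechanism behind Theorem 1 can be summarized as follows. Equation (15) makes the advantage of the higher index cancel exactly. The choice between $a$ and $b$ then matters only if a processor runs out of work while one timer is still running, an event that has no counterpart with one processor. Its value depends on the distribution of the total waiting work, and this distribution records how many projects of each kind are present.

By (2), the indices of our projects are separated by the factor $1-\beta$ used by Pandelis and Teneketzis (1999) for every pair of states except $a$ and $b$. One exceptional pair is enough for undecidability.

Theorem 2 rules out every characterization by finitely many polynomial inequalities, with rational coefficients, in the rewards, transition probabilities and indices. It also shows that every effectively generated list of checkable sufficient conditions misses some project for which the rule is optimal for all $n$. Moreover, no computable function of the project bounds the first $n$ at which the rule fails. Two examples illustrate this.

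*Example 1.* Let $k=4$ and

$$\Phi=1-\big((n_1+1)^3+(n_2+1)^3-(n_3+1)^3\big)^2.$$

For the project of Theorem 1 the Gittins index rule is optimal for every $n$. This statement is equivalent to Fermat's theorem for cubes.

*Example 2.* Let $k=3$ and

$$\Phi=1-\big((n_1+2)^2-61n_2^2-1\big)^2.$$

The least positive solution of $x^2-61y^2=1$ is $(1766319049,\,226153980)$. Hence the rule is optimal for all $3\le n<1992473029$, and it fails for every odd $n$ from $1992473029$ on.

The theorems concern exact optimality. They do not say that the loss from the Gittins index rule is large.

## 3 The multi-armed bandit problem with multiple plays and arrivals

### 3.1 Problem formulation

In Section 2 each individual instance is finite and can be solved. With arrivals, a single instance already has infinitely many states.

**Problem P3.** All projects have the same finite state set, transition matrix and rewards. At the start of periods $1,2,\dots$, i.i.d. batches of new projects arrive. The state of the system is the vector that counts the projects in each project state. In each period at most $m$ projects are operated, and the objective is the same as in P1.

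For $m=1$ this is the arm-acquiring bandit of Whittle (1981), which is solved by a priority rule. Our batch law will be a rational mixture of finitely many fixed batches and one batch with independent geometric counts. The instance therefore has a finite description.

### 3.2 Non-computability of optimal policies

**Theorem 3.** *For every rational $\beta\in(0,1)$ there is an instance of problem P3 with $m=2$ and rational data for which no algorithm, given the state of the system, always returns an optimal action. In this instance the project states have distinct indices (1), every project reaches $\dagger$ after finitely many operations almost surely, and the arrivals of one period need fewer than one operation on average.*

*Proof.* We construct a decision that determines which of two random signs will be known when the choice between $a$ and $b$ is made.

*The polynomial.* There are disjoint recursively enumerable sets $\mathcal E_0,\mathcal E_1$ such that no decidable set contains $\mathcal E_0$ and is disjoint from $\mathcal E_1$ (Rogers (1967)). Represent $\mathcal E_i$ by a polynomial $\Psi_i(n_1,\dots,n_\ell)$, with $n_1$ as the parameter. Let $k=\ell+5$, and put

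$$\sigma_0=n_{\ell+2}-n_{\ell+3},\qquad\sigma_1=n_{\ell+4}-n_{\ell+5},$$

$$\Phi=-1-\Psi_0^2-\Psi_1^2+\sigma_0(2+\Psi_1^2)+\sigma_1(2+\Psi_0^2).$$

Fix $n_1,\dots,n_\ell$, and let $\sigma_0,\sigma_1$ be independent uniform signs. Then $E\{\Phi\mid\sigma_i\}$ equals $1-\Psi_i^2$ if $\sigma_i=1$, and is negative if $\sigma_i=-1$. Hence

$$E\big[(E\{\Phi\mid\sigma_i\})^+\big]=\tfrac12\,\mathbf 1\{\Psi_i=0\}.\tag{19}$$

Take $L,g,\kappa$ and $p_1,\dots,p_k$ from Lemma 3, with $\theta$ as in (4).

*The arrivals.* The background states are, in decreasing order, $x_1,\dots,x_k,y_{L+1},\dots,y_1,f$. State $x_i$ moves to $y_{t-L-3}$ with probability $p_i(t)$. We have $y_j\to y_{j-1}$, $y_0=\dagger$ and $f\to\dagger$. Thus a project in $x_i$ needs between 1 and $L+2$ operations.

A *packet of type $i$* consists of one project in $x_i$ and $L+2$ projects in $f$. The number of operations it needs has law $p_i$. Let $\phi_i$ be the generating function of $p_i$, and write $\phi=\phi_{\ell+1}$.

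In each period, one of the following happens.

- With probability $\varepsilon_0$, independent numbers of packets of types $2,\dots,\ell$ arrive. Each number equals $j\in\mathbb N$ with probability $2^{-j-1}$.
- With probability $\varepsilon_1$, one packet of type $\ell+1$ arrives.
- With probability $\varepsilon_2$, two packets of type $\ell+1$ arrive.
- Otherwise nothing arrives.

Hence

$$A(z)=1+\varepsilon_0\Big(\prod_{i=2}^{\ell}\frac1{2-\phi_i(z)}-1\Big)+\varepsilon_1(\phi(z)-1)+\varepsilon_2(\phi(z)^2-1).$$

Choose small positive rationals $\varepsilon_0,\varepsilon_1,\varepsilon_2$ such that $A(0)>1-\delta$ and $A'(1)<1$. By the intermediate value theorem, $z^2=\beta A(z)$ has roots $z_1\in(0,1)$ and $z_2\in(-1,0)$. They are close to $\pm\sqrt\beta$.

The law $p_{\ell+1}$ charges both even and odd integers, so $|\phi(-\sqrt\beta)|<\phi(\sqrt\beta)<1$. For small $\varepsilon_j$, the numbers $\phi(z_1)$, $\phi(z_2)$ and $1$ are therefore distinct. It follows that the two equations $\beta A(z_i)=z_i^2$ form a nonsingular linear system in $(\varepsilon_1,\varepsilon_2)$.

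Replace $z_1,z_2$ by sufficiently close rationals and solve this system again. The new $\varepsilon_1,\varepsilon_2$ are rational and positive, and the two inequalities on $A$ still hold. Lemma 2 now applies and supplies the timer.

*The top grades.* Above $\{a,b\}$ we add, in decreasing order, the grades

$$h,\quad\{c_0,c_1\},\quad c_1',\quad c_0'.$$

We have $h\to\dagger$ and $c_i\to c_i'$. State $c_0'$ moves to $x_{\ell+2}$ or $x_{\ell+3}$, and state $c_1'$ moves to $x_{\ell+4}$ or $x_{\ell+5}$, with equal probabilities. Rewards are assigned as before, with $r(c_0)>r(c_1)$ defined by

$$r(c_0)+\beta r(c_0')=r(c_1)+\beta r(c_1').\tag{20}$$

As with $a$ and $b$, the indices of $c_0$ and $c_1$ equal their rewards. So all indices are distinct.

*The two decisions.* For $u\in\mathbb N$, consider the system state that contains one project in each of $h,c_0,c_1,a,b$, together with $u$ packets of type 1 and $2(L+2)$ further projects in $f$. By Lemma 1, an optimal policy acts as follows for some $i\in\{0,1\}$.

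- In period 0 it operates $h$ and $c_i$.
- In period 1 it operates $c_{1-i}$ and $c_i'$.
- In period 2 it operates $c_{1-i}'$ and one of $a,b$.

After that it has no choices.

Let $\mathbf n$ count, by type, the initial packets, the packets arriving in periods 1 and 2, and the two packets formed by the $c$-projects with the extra projects in $f$. Then $n_1=u$, and $\sigma_0,\sigma_1$ are independent uniform signs. In period 2 the controller knows $n_1,\dots,n_{\ell+1}$, $|\mathbf n|$ and $\sigma_i$, but not $\sigma_{1-i}$.

We apply Lemma 4 in period 2. To verify (B), we show that the number of projects in $f$ is always at least the number of operations still needed in $x$- and $y$-states. This holds initially, and arrivals preserve it. If a project in $f$ is operated while such operations remain, the other processor performs one of them, so service preserves it too. A lone background project is therefore in $f$, and (B) holds.

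Let $V(u)$ be the expected reward if $a$ is always chosen in period 2. By (20), it does not depend on $i$. By Lemmas 2–4, choosing $b$ instead adds

$$\beta^2\rho\,\kappa^{|\mathbf n|}\,E\{\Phi(\mathbf n)\mid n_1,\dots,n_{\ell+1},\sigma_i\}.$$

An optimal policy chooses $b$ when this amount is positive, and $a$ when it is negative. By (19), the optimal value after choosing $c_i$ in period 0 is

$$V_i(u)=V(u)+\tfrac12\beta^2\rho\,E\big[\kappa^{|\mathbf n|}\,\mathbf 1\{\Psi_i(u,n_2,\dots,n_\ell)=0\}\big].$$

Every vector $(n_2,\dots,n_\ell)$ has positive probability. Hence $V_i(u)>V(u)$ if $u\in\mathcal E_i$, and $V_i(u)=V(u)$ otherwise.

So only $c_0$ is optimal when $u\in\mathcal E_0$, and only $c_1$ is optimal when $u\in\mathcal E_1$. An algorithm that returned optimal actions would give a decidable set separating $\mathcal E_0$ from $\mathcal E_1$, a contradiction. ∎

Non-computability extends to every $m>2$ if we add an absorbing state of top grade and place $m-2$ initial projects in it. Those projects never reach $\dagger$. In contrast to Theorem 3, an action that is optimal within any given positive tolerance can be computed by truncating the horizon and the batch sizes.

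## 4 An application: Two-server scheduling of a multiclass queue with feedback

Consider a discrete-time queue with finitely many customer classes and two identical servers. Each service lasts one period. After service, a customer of class $s$ joins class $s'$ with probability $P(s,s')$, or else leaves. The two servers may serve different customers of the same class. A customer of class $s$ costs $\gamma(s)>0$ per period, and the objective is to minimize the expected total $\beta$-discounted holding cost. This is a discrete-time, discounted, two-server version of the model of Klimov (1974).

Take either of the projects constructed for $m=2$. Let the classes be the states other than $\dagger$, all of which are transient. Let $\gamma(s)$ be the expected total undiscounted reward from state $s$. Then $\gamma$ is rational and $\gamma=r+P\gamma$, with $\gamma(\dagger)=0$.

Serving a customer of class $s$ reduces the expected cost rate by $r(s)$. Let $\Gamma_0$ be the initial cost rate, and let $\bar\gamma$ be the mean cost rate added by the arrivals of one period. A policy with expected discounted reward $V$ then has expected discounted holding cost

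$$\frac{\Gamma_0}{1-\beta}+\frac{\beta\bar\gamma}{(1-\beta)^2}-\frac{\beta V}{1-\beta}.$$

The two problems thus have the same optimal policies, and Theorems 2 and 3 give the following.

**Corollary 1.** *Fix a rational $\beta\in(0,1)$, and consider two-server queues as above with rational data.*

*(i) Without arrivals, it is undecidable whether some static priority rule is optimal for every initial number of customers in a given entry class, the other classes being initially empty.*

*(ii) With i.i.d. batch arrivals, there is such a queue that has no computable optimal policy, although its offered load is less than the capacity of one server.*

## 5 Conclusions

With one server, a single index computation solves the bandit problem for any number of copies of a project, and a priority rule remains optimal under arrivals. We have shown that with two servers it is undecidable whether the Gittins index rule is optimal for all numbers of copies, and that with arrivals an optimal policy need not be computable. A checkable necessary and sufficient condition, independent of the number of projects, can therefore exist only for restricted classes of projects or for a different notion of optimality.

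Our proofs leave three questions open. The first is whether Theorem 2 holds for $m>2$ without the added constant projects. The second is whether the problem remains undecidable when optimality is required for all $m$ at once, or from all initial configurations. The third is whether it is decidable for deterministic projects.
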